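\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal D}
\newcommand{\val}[1]{\langle #1\rangle}

\title{Optimism or Pessimism: The Rich Preference Domains\\ That Guarantee Stability in Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which restrictions on individual preferences guarantee stable partitions in hedonic games, among all restrictions that define a \emph{rich domain}. A domain is a class of preferences closed under renaming, deleting and fixing players. It is rich if each of its preferences can be extended by any number of interchangeable friends and interchangeable enemies who leave existing comparisons unchanged. We introduce \emph{optimism}, which generalizes top responsiveness, and \emph{pessimism}, which generalizes bottom responsiveness. A rich domain guarantees a non-empty core if and only if all of its preferences are optimistic or all are pessimistic. We also characterize the rich domains that guarantee strong individual stability and those that guarantee a non-empty strict core. An example shows that richness cannot be dropped.
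\end{abstract}

\section{Introduction}

A hedonic game need not have a stable partition, and much of the theory of these games consists of conditions under which it does. Conditions on each player's preferences separately are especially useful, since they require no agreement between the players. Two prominent ones are \emph{top responsiveness}~\cite{AR04}, under which a coalition is judged by its best part, and \emph{bottom responsiveness}~\cite{SS10}, under which it is judged by its worst part. Aziz and Brandl~\cite{AB12} strengthened the existence results for both and left open the problem of characterizing the conditions for stability. Their results suggest a specific version of that problem: \emph{are these two attitudes the only individual restrictions that work?}

We show that, suitably generalized, they are the only ones among rich domains. A domain is a class of individual preferences that is closed under renaming players, deleting players, and fixing some players as companions. It is rich if a player with any preference in the class can also have any number of ordinary friends and ordinary enemies, of whom only the numbers matter and who leave existing comparisons unchanged. Nothing else is assumed. In particular, preferences may have ties, complementarities and substitutabilities.

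We define \emph{optimistic} preferences by two short axioms and \emph{pessimistic} preferences by one. An optimistic preference is \emph{strictly} optimistic if it has no ties between nested coalitions. Our main result, Theorem~\ref{th:main}, says that a rich domain guarantees
\begin{itemize}
\item a non-empty core if and only if it is optimistic or pessimistic;
\item a strongly individually stable partition if and only if it is strictly optimistic or pessimistic;
\item a non-empty strict core if and only if it is strictly optimistic.
\end{itemize}
Consequently, exactly two maximal rich domains guarantee a non-empty core. The `if' directions do not need richness, and they extend the known existence results for top and bottom responsive games without mutuality. Most of the work lies in the `only if' directions, where a single violation of an axiom, in a preference about which little else is known, must be turned into a game without a stable partition.

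\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prel} defines games and domains. Section~\ref{sec:rel} introduces the two conditions and states the characterization. It is proved in Sections~\ref{sec:opt} and~\ref{sec:pess}. Section~\ref{sec:app} treats specific classes of games, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Sufficient conditions on whole preference profiles go back to Banerjee et al.~\cite{BKS01} and Bogomolnaia and Jackson~\cite{BJ02}. Iehl\'e~\cite{Ieh07} characterized the individual games with a non-empty core by a balancedness condition. Pycia~\cite{Pyc12} showed that, with enough variability of preferences, stability requires the preferences of different players to be aligned. These are conditions on the players jointly.

Among individual restrictions, top responsiveness guarantees a non-empty core~\cite{AR04} and strict core~\cite{DS07}. Bottom responsiveness guarantees a non-empty core~\cite{SS10} and a strongly individually stable partition~\cite{AB12}. Their simplest instances are `appreciation of friends' and `aversion to enemies'~\cite{DBHS06}. Alcalde and Romero-Medina~\cite{AR06} gave four more sufficient conditions, and our axiom (O2) is akin to their union responsiveness. Our existence proofs adapt the Top Covering Algorithm~\cite{AR04,DS07} and the lexicographic argument of~\cite{AB12}.

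The closest earlier characterization is due to P\'apai~\cite{Pap13}. Under a different notion of richness, she showed that an individual restriction guarantees stability exactly when it satisfies \emph{Intersection Restriction}: the intersection of two strongly individually rational coalitions is at least as good as one of them. A player with two friends violates this condition under both appreciation of friends and aversion to enemies. Her characterization therefore covers neither top nor bottom responsiveness.

On the negative side, Peters and Elkind~\cite{PE15} gave sufficient conditions for non-existence and hardness in classes whose players can rank pairs freely. Ohta et al.~\cite{OBISY17} and Barrot et al.~\cite{BOSY19} showed that adding a third category of players to friends and enemies can destroy stability. Our counterexamples rest on the odd cycle of the roommate problem~\cite{GS62}. Rings of cliques occur in the empty-core example for fractional hedonic games~\cite{ABBHOP19}, and Chen et al.~\cite{CCRS23} used a private cycle of friends to cap the size of a player's coalition. We use both devices.

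\section{Hedonic Games \& Preference Domains}\label{sec:prel}

\paragraph{Hedonic games}
A \emph{preference} on a finite set $A$ is a complete and transitive relation $\succsim$ on the subsets of $A$. A \emph{hedonic game} is a finite set $N$ of players with a preference on $N\setminus\{i\}$ for each $i\in N$. Player $i$ judges a coalition $C\ni i$ by his set of companions $C\setminus\{i\}$, so $\emptyset$ stands for being alone. `Prefers' always means `strictly prefers'. For a partition $\pi$ of $N$, the coalition containing $i$ is $\pi(i)$.

\paragraph{Stability concepts}
\begin{itemize}
\item A partition $\pi$ is \emph{individually rational} if nobody prefers being alone.
\item A non-empty coalition $C$ \emph{blocks} $\pi$ if each $i\in C$ prefers $C$ to $\pi(i)$. It \emph{weakly blocks} $\pi$ if all its members weakly prefer it and one prefers it. The \emph{core} and the \emph{strict core} consist of the partitions without blocking and weakly blocking coalitions, respectively.
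\item A partition $\pi$ is \emph{strongly individually stable (SIS)}~\cite{AB12} if there is no non-empty set $M$ of movers and partition $\pi'$ such that: two non-movers are together in $\pi'$ exactly when they are together in $\pi$; every mover prefers $\pi'$; and everybody who is with a mover in $\pi'$ weakly prefers $\pi'$.
\end{itemize}
Every partition in the strict core is SIS, and every SIS partition is in the core~\cite[Proposition~1]{AB12}.

\paragraph{Domains}
Let $\succsim$ be a preference on $A$ and let $Z,B\subseteq A$ be disjoint. Comparing $X,Y\subseteq B$ as $\succsim$ compares $Z\cup X$ and $Z\cup Y$ gives a preference on $B$. We call it the \emph{minor} obtained by \emph{fixing} $Z$ and \emph{deleting} $A\setminus(Z\cup B)$. A \emph{domain} is a non-empty class $\D$ of preferences closed under renaming and under taking minors. It \emph{guarantees} a stability concept if every game in which each player's preference belongs to $\D$ has a partition satisfying that concept.

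\begin{definition}
An \emph{extension} of a preference on $A$ is a complete and transitive relation on the triples $(X,f,e)$, with $X\subseteq A$ and integers $f,e\ge0$, such that
\begin{enumerate}
\item $(X,0,0)\succsim(Y,0,0)$ if and only if $X\succsim Y$;
\item a comparison is unchanged if $f$ is raised by one on both sides, or $e$ is raised by one on both sides;
\item $(X,f+1,e)\succ(X,f,e)\succ(X,f,e+1)$.
\end{enumerate}
For disjoint sets $F$ and $E$ of new players, called \emph{(ordinary) friends} and \emph{enemies}, an extension induces a preference on $A\cup F\cup E$ in which $C$ is evaluated as $(C\cap A,|C\cap F|,|C\cap E|)$. The extension \emph{lies in} $\D$ if all these preferences do. A domain is \emph{rich} if each of its preferences has an extension that lies in it.
\end{definition}

Richness prescribes no rate of exchange between friends, enemies and the players in $A$. The additively separable preferences with values in a fixed set containing numbers of both signs form a rich domain. So do appreciation of friends and aversion to enemies, with or without neutral players, and any union of rich domains.

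In our constructions a player \emph{uses} an extension by assigning the elements of $A$ as \emph{roles} to other players and declaring everybody else a friend or an enemy. Fixing or deleting roles, or turning an ordinary friend into a new role, takes extensions lying in $\D$ to extensions lying in $\D$. We write $\val j$ for $(\emptyset,j,0)$ and use properties 2 and 3 without comment.

\paragraph{Bases}
A rich domain contains the preference on the empty set. An extension of it that lies in the domain is called a \emph{base}; it orders the pairs $(f,e)$. There are three kinds.
\begin{itemize}
\item A base is \emph{friend-oriented} if $(1,e)\succ(0,0)$ for all $e$. Then more friends are always better and enemies break ties. This is appreciation of friends.
\item A base is \emph{enemy-oriented} if $(f,1)\prec(0,0)$ for all $f$. Then fewer enemies are always better and friends break ties. This is aversion to enemies.
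\item Any other base is \emph{mixed}. It satisfies $(1,k)\prec(0,0)\prec(k,1)$ for some $k\geq1$.
\end{itemize}

\section{Relations between Preference Restrictions}\label{sec:rel}

\begin{definition}
A preference is \emph{optimistic} if, for all sets $X,Y,Z$,
\begin{itemize}
\item[(O1)] $Z\subseteq X\subseteq Y$ and $X\succ Z$ imply $Y\succ Z$, and
\item[(O2)] $X\succsim Y\succ X\cap Y$ implies $X\cup Y\succ Y$.
\end{itemize}
It is \emph{strictly optimistic} if in addition
\begin{itemize}
\item[(O3)] $X\subsetneq Y$ implies $X\not\sim Y$.
\end{itemize}
It is \emph{pessimistic} if
\begin{itemize}
\item[(P)] $Z\subseteq X\cap Y$ and $X\succ Y\succsim Z$ imply $|X|>|Y|$.
\end{itemize}
A domain has one of these properties if all of its preferences do.
\end{definition}

By (O1), further arrivals cannot cancel a gain. By (O2), two separate gains together are better than the lesser of them alone. By (P), one gain can beat another only through size. Each axiom passes to minors.

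Recall that a preference is \emph{top responsive} if every $X$ has a unique best subset $ch(X)$, and $X\succ Y$ holds whenever $ch(X)\succ ch(Y)$, or $ch(X)=ch(Y)$ and $X\subsetneq Y$. Let $Av(X)$ be the family of worst subsets of $X$. A preference is \emph{bottom responsive} if $X\succ Y$ whenever the sets in $Av(X)$ are better than those in $Av(Y)$, and $X\succsim Y$ whenever $Av(X)\cap Av(Y)\ne\emptyset$ and $|X|\ge|Y|$.

\begin{proposition}\label{prop:resp}
Top responsive preferences are strictly optimistic. Bottom responsive preferences are pessimistic.
\end{proposition}

\begin{proof}
Consider a top responsive preference and $X\subsetneq Y$. Either $ch(Y)\succ ch(X)$ and $Y\succ X$, or $ch(Y)=ch(X)$ and $X\succ Y$. This gives (O3) and (O1). Now let $X\succsim Y$ and $Y\succsim X\cup Y$. Then $ch(X\cup Y)=ch(Y)$ and $ch(X)\succsim ch(Y)$, so uniqueness gives $ch(X)=ch(Y)$. Hence $ch(X\cap Y)=ch(Y)$ and $X\cap Y\succsim Y$, which proves (O2).

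Consider a bottom responsive preference with $Z\subseteq X\cap Y$ and $X\succ Y\succsim Z$. Since $Z$ is preferred to neither $X$ nor $Y$, their worst subsets are as good as those of $Z$. So $Av(Z)\subseteq Av(X)\cap Av(Y)$, and $|Y|\ge|X|$ would give $Y\succsim X$.
\end{proof}

Optimism is more general than top responsiveness. For example, $\emptyset\succ\{a,b\}\succ\{a\}\succ\{b\}$ is strictly optimistic but not top responsive: the player wants $b$ only if he must have $a$. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\D$ be a rich domain.
\begin{enumerate}
\item[(i)] $\D$ guarantees a non-empty core if and only if it is optimistic or pessimistic.
\item[(ii)] $\D$ guarantees an SIS partition if and only if it is strictly optimistic or pessimistic.
\item[(iii)] $\D$ guarantees a non-empty strict core if and only if it is strictly optimistic.
\end{enumerate}
\end{theorem}

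There is nothing to classify for Nash stability and its strengthenings. Every rich domain contains the two-player game in which one player regards the other as a friend and is regarded as an enemy, and that game has no Nash stable partition.

We prove Theorem~\ref{th:main} at the end of Section~\ref{sec:pess}, by distinguishing the three kinds of base.

\section{Optimism}\label{sec:opt}

\begin{theorem}\label{th:opt}
\begin{enumerate}
\item[(a)] A game with optimistic preferences has a non-empty core. A game with strictly optimistic preferences has a non-empty strict core.
\item[(b)] Let $\D$ be a rich domain with a friend-oriented base. If $\D$ guarantees a non-empty core, it is optimistic. If it guarantees an SIS partition, it is strictly optimistic.
\end{enumerate}
\end{theorem}

\paragraph{Proof of Theorem~\ref{th:opt}(a)}
Let $R$ be the set of players not yet assigned. Choose an inclusion-minimal non-empty $K\subseteq R$ all of whose members weakly prefer $K$ to $R$. Make $K$ a coalition, remove it, and repeat.

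Given a coalition $S$, consider the first $K$ that it meets, so that $S\subseteq R$. By (O1), the members of $K$ weakly prefer $K$ to all its supersets in $R$. Hence if $S\supseteq K$, then $S$ does not block, and under (O3) it does not weakly block. Otherwise $Z=S\cap K$ is a non-empty proper subset of $K$. By minimality, some $i\in Z$ has $K\succsim_iR\succ_iZ$. If $S\succsim_iK$, then (O2) gives $S\cup K\succ_iK$, which is impossible. So $i$ prefers $K$ to $S$. \qed

\paragraph{Proof of Theorem~\ref{th:opt}(b)}
A \emph{plain} player uses the friend-oriented base. A \emph{follower} of $j$ is a plain player whose only friend is $j$. Draw an arc from $i$ to $j$ unless $j$ is an ordinary enemy of $i$.

In a core stable partition, \emph{every coalition is strongly connected}. Otherwise a sink component of the coalition would block, since its members would lose only enemies. In particular, a follower is either alone or with the player he follows.

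We first build a ring that has no stable partition provided that its coalitions cannot grow too large. We then show how a violation of the axioms caps their size.

Fix an integer $r\ge0$ and a large integer $\lambda$. A \emph{link} to a player $y$ consists of
\begin{itemize}
\item a \emph{path} $a,g_1,\dots,g_{r+\lambda}$, in which each $g_j$ follows the next player and $g_{r+\lambda}$ follows $y$, and
\item a further set of players, the \emph{annex}.
\end{itemize}
We call $a$ the \emph{guard}. The preferences of the guard and the annex are specified later. Their arcs lead only to the annex and to $a,g_1,\dots,g_{r+1}$.

The ring has three plain players $x_1,x_2,x_3$, called \emph{junctions}; indices are taken modulo~3. For each ordered pair $i\neq j$ there is a separate link from $x_i$ to $x_j$. For each $i$ there is also a follower $u_i$ of the guard of the link from $x_i$ to $x_{i+1}$. The friends of $x_i$ are $u_i$ and the guards of the two links from $x_i$. The \emph{line} $L_i$ consists of $x_i$, $x_{i+1}$, $u_i$ and the paths of the two links between $x_i$ and $x_{i+1}$. It has $2\lambda+2r+5$ members. A coalition \emph{uses} a link if it contains players both inside and outside that link.

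\begin{lemma}\label{lem:ring}
No core stable partition $\pi$ of the ring satisfies the following conditions for all six links.
\begin{itemize}
\item[(G1)] The guard's coalition has fewer than $3\lambda$ members.
\item[(G2)] If the link is unused, everybody on its path prefers the line containing the path to his coalition.
\end{itemize}
\end{lemma}

\begin{proof}
By strong connectivity, a coalition that uses a link contains its guard, its last $\lambda$ path players and both its junctions. A coalition containing all three junctions would use a link from each of them, contrary to (G1). So some junction, say $x_3$, is with no other junction. Then no link from or to $x_3$ is used, the players $x_3$ and $u_2$ are alone, and $x_2$ has at most one friend in his coalition. In $L_2$, the players $x_3$ and $u_2$ have one friend each and $x_2$ has two. By (G2), $L_2$ blocks.
\end{proof}

\begin{lemma}\label{lem:O1}
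If \textup{(O1)} fails in $\D$, then $\D$ does not guarantee a non-empty core. If \textup{(O1)} holds throughout $\D$ but \textup{(O3)} fails, then $\D$ does not guarantee an SIS partition.
\end{lemma}

\begin{proof}
\emph{Normal form.} We find a preference on a set $W$, an extension of it lying in $\D$, and a set $X=\{w_1,\dots,w_l\}\subseteq W$ with $l\ge1$ such that
\begin{enumerate}
\item[(N1)] $X$ is a best subset of $W$, and $\emptyset\succsim W$;
\item[(N2)] $\{w_1,\dots,w_j\}\prec\emptyset$ for $0<j<l$;
\item[(N3)] $(X,0,0)\precsim\val1$.
\end{enumerate}
Moreover, $X\succ\emptyset$ in the first case of the lemma and $X\sim\emptyset$ in the second.

In the first case, some minor on a set $W$ has $\emptyset\succsim W$ although $\emptyset$ is not a best subset. Let $X$ be an inclusion-minimal best subset, and enumerate it arbitrarily. Among its proper initial segments, fix the longest one that is at least as good as $W$; the empty segment qualifies. The resulting minor satisfies (N1), (N2) and $X\succ\emptyset$. Take an extension of it. If (N3) fails, then $(X,0,0)\succ\val1\succsim(W,1,0)$. In that event, fix $X$ and turn an ordinary friend into a new role $w$. Then $\{w\}$ and $(W\setminus X)\cup\{w\}$ have all the properties required of $X$ and $W$.

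In the second case, take a minor on a smallest non-empty set $W$ with $W\sim\emptyset$, and put $X=W$. By (O1) no subset is better than $\emptyset$, and by minimality the non-empty proper subsets are worse. Any extension will do.

\emph{The link.} Let $r=|W\setminus X|$. The roles in $W\setminus X$ are played by $g_1,\dots,g_r$, and the role $w_l$ by the guard $a$. The annex consists of $w_1,\dots,w_{l-1}$ and a set $K$ with a distinguished member $w_0$. Its size is chosen so that $H=K\cup X$ has $3\lambda-1$ members. For $0<j<l$, player $w_j$ follows $w_{j-1}$. The guard is plain, with the two friends $w_{l-1}$ and $g_1$. The members of $K$ use the extension, with the rest of $K$ as friends, the roles just described, and everybody else as enemies.

Let $\pi$ be core stable in the first case and SIS in the second. We verify (G1) and (G2), which contradicts Lemma~\ref{lem:ring}.

The only arc entering $K$ goes from $w_1$ to $w_0$. Thus a coalition that meets $K$ and misses $w_0$ is a proper subset of $K$, and its members prefer $K$. So $K$ blocks whenever the members of $K\cap\pi(w_0)$ prefer $K$.

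If $a\notin\pi(w_0)$, then $\pi(w_0)$ consists of members of $K$ and a proper initial segment of $X$. By (N2) and the previous paragraph, $\pi(w_0)=K$. Hence one of the following holds:
\begin{enumerate}
\item[($\alpha$)] $K\in\pi$, and $w_1,\dots,w_{l-1}$ are alone;
\item[($\beta$)] $\pi(w_0)=\pi(a)\supseteq X$.
\end{enumerate}

For (G1), suppose that $C=\pi(a)$ has at least $3\lambda$ members. If both friends of $a$ are in $C$, then $C$ contains $w_0$, all of $W$ and the whole path. A member of $K\cap C$ then has $(W,f,e)$ with $e>0$. This is worse than $K$ by (N1), so $K$ blocks.

So $a$ has at most one friend in $C$. Each member of $X$ is alone or in $C$, and therefore prefers the smaller coalition $H$, where he has a friend. In case ($\beta$), $C$ contains an enemy of the members of $K$: it has a member outside $H$, and any player of $W\setminus X$ brings the rest of the path with him. By (N1) all members of $K$ prefer $H$, so $H$ blocks. In case ($\alpha$), $H$ blocks if $X\succ\emptyset$. If $X\sim\emptyset$, the members of $X$ can move to $K$, whose members are indifferent, so $\pi$ is not SIS. This proves (G1).

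For (G2), suppose that the link is unused. Then all $g_j$ are alone and prefer the line. So does $a$ if he is alone. Otherwise ($\beta$) holds and $\pi(a)\subseteq H$. This coalition misses at most one member of $K$, because (N3) gives $(X,|K|-3,0)\prec\val{|K|-1}$ and $K$ would otherwise block. So it has at least $3\lambda-2$ members, more than a line if $\lambda$ is large. The guard has one friend in both coalitions, so he prefers the line.
\end{proof}

\begin{lemma}\label{lem:O2}
If \textup{(O1)} holds throughout $\D$ but \textup{(O2)} fails, then $\D$ does not guarantee a non-empty core.
\end{lemma}

\begin{proof}
\emph{Normal form.} Passing to a minor, we obtain a preference on a disjoint union $U=S\cup T$ with $S\succsim T\succ\emptyset$ and $T\succsim U$. Choose it with $|U|$ minimal. Call $Y\subseteq U$ \emph{saturated} if $Y\succsim U$. By (O1), $U\succ\emptyset$, and a saturated set is at least as good as each of its supersets.

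We claim that every saturated $Y$ contains $S$ or $T$. If not, $Y\cup T\ne U$, so (O2) holds within $Y\cup T$. Both $Y$ and $T$ are at least as good as their union, so they are not both better than $T'=Y\cap T$. Hence $T'$ is saturated and $T'\succ\emptyset$. But then $S$ and $T'$ violate (O2) within $S\cup T'\ne U$, contrary to minimality. It follows that, for all $Y\subseteq U$,
\begin{equation}\label{eq:ST}
Y\precsim S;\qquad Y\precsim T\ \text{ if }Y\supseteq T;\qquad Y\prec U\ \text{ if $Y$ contains neither $S$ nor $T$}.
\end{equation}
Take an extension lying in $\D$. The preferences it induces satisfy (O1).

\emph{Case 1: $(S,0,d)\prec(T,0,0)$ for some $d$.} We use the ring with $r=|S|$. The annex is a sequence of $h=3\lambda-1-|S|-d$ players, each following the next and the last following $a$. The guard uses the extension, with the roles $S$ played by $g_1,\dots,g_r$, the roles $T$ played by the first $|T|$ players of the annex, and everybody else as enemies. Let $H$ be the annex together with $a$. The guard evaluates $H$ as $(T,0,h-|T|)$. Let $\pi$ be core stable.

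If $|\pi(a)|\ge3\lambda$, the guard has at least $h-|T|+d$ enemies, so he prefers $H$ by \eqref{eq:ST}. The players of the annex are alone or in $\pi(a)$, which is larger than $H$. So $H$ blocks. This proves (G1).

If the link is unused, all $g_j$ are alone and prefer the line. The guard evaluates the line as $(S,0,e)$ with $e<h-|T|$, provided that $\lambda$ is large. By (O1) he prefers this to being alone. If he is not alone, he is with a player in $T$ and hence with the last $h-|T|$ players of the annex. By \eqref{eq:ST} he again prefers the line. This proves (G2), and Lemma~\ref{lem:ring} gives a contradiction.

\emph{Case 2: $(S,0,e)\succsim(T,0,0)$ for all $e$.} Then the inequality is strict for all $e$. Take three disjoint blocks $B_1,B_2,B_3$ of size $m>|U|$. All members of $B_i$ use the extension, with the rest of $B_i$ as friends, the roles $S$ played by a set $S_i\subseteq B_{i+1}$, the roles $T$ played by a set $T_i\subseteq B_{i-1}$, and everybody else as enemies. We choose these sets so that $S_i$ meets $T_{i-1}$; both lie in $B_{i+1}$.

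Let $L_i=B_i\cup B_{i+1}$. A member of $B_i$ evaluates $L_i$ as $(S,m-1,m-|S|)$ and $L_{i-1}$ as $(T,m-1,m-|T|)$. Suppose that he currently has $(Y,f,e)$. By \eqref{eq:ST} and (O1), for every $e'$,
\begin{align*}
(Y,f,e)&\precsim(S,m-2,0)\prec(U,m-1,e')\precsim(T,m-1,e')&&\text{if }f<m-1,\\
(Y,f,e)&\precsim(Y,m-1,0)\prec(U,m-1,e')\precsim(T,m-1,e')&&\text{if }Y\not\supseteq S,\ Y\not\supseteq T,\\
(Y,f,e)&\precsim(T,m-1,0)\prec(S,m-1,e')&&\text{if }Y\supseteq T.
\end{align*}
Given a partition, call $B_i$ \emph{served} if some coalition contains $B_i\cup S_i$ or $B_i\cup T_i$. Call it \emph{favored} if some coalition contains $B_i\cup S_i$ but not all of $T_i$. By the inequalities, all members of $B_i$ prefer $L_{i-1}$ unless $B_i$ is served, and all prefer $L_i$ unless $B_i$ is favored. So in a core stable partition, for each $i$, either $B_i$ is favored or $B_{i+1}$ is served.

If no block is favored, then each $B_i$ lies in one coalition with $T_i$, so the grand coalition has formed. The members of $B_2$ then have $(U,m-1,2m-|U|)$ and prefer $L_1$. So $L_1$ blocks.

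Otherwise we may assume that $B_1$ is favored, in a coalition $C$. If $B_2$ were favored, it would lie in $C$, since it contains $S_1$; but $C$ contains $T_2\subseteq B_1$. So $B_2$ is not favored, and $B_3$ is served. The coalition containing $B_3$ is not $C$, because $T_1\not\subseteq C$. Yet both $S_3$ and $T_3$ meet $C$, so $B_3$ is not served. This contradiction shows that the core is empty.
\end{proof}

Since SIS partitions are core stable, Lemmas~\ref{lem:O1} and~\ref{lem:O2} prove Theorem~\ref{th:opt}(b). \qed

\section{Pessimism}\label{sec:pess}

\begin{theorem}\label{th:pess}
\begin{enumerate}
\item[(a)] A game with pessimistic preferences has an SIS partition.
\item[(b)] Let $\D$ be a rich domain that guarantees a non-empty core. Then $\D$ has no mixed base. If it has an enemy-oriented base, then each of its preferences satisfies
\begin{equation}\label{eq:size}
X\succsim Y\iff|X|\ge|Y|\qquad\text{for all }X,Y\succsim\emptyset,
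\end{equation}
and $\D$ is pessimistic.
\end{enumerate}
\end{theorem}

\paragraph{Proof of Theorem~\ref{th:pess}(a)}
As in~\cite{AB12}, choose an individually rational partition $\pi$ whose decreasing list of coalition sizes is lexicographically largest. Suppose that a set of movers reaches $\pi'$ in violation of SIS. By (P), every mover ends up in a larger coalition than before. The coalitions of $\pi'$ that contain a mover are individually rational. Split every coalition of $\pi'$ that is not individually rational into singletons, and call the result $\pi''$.

Let $s$ be the largest size of a coalition of $\pi$ that contains a mover. The coalitions of $\pi$ with more than $s$ members are contained in distinct coalitions of $\pi''$. Moreover, some mover is in a coalition of $\pi''$ with more than $s$ members, which either enlarges one of them or is an additional coalition of size above $s$. So $\pi''$ has a lexicographically larger list, a contradiction. \qed

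\paragraph{Proof of Theorem~\ref{th:pess}(b)}
Fix a base that is mixed or enemy-oriented. Our games consist of three large sets $P_1,P_2,P_3$ of \emph{hosts} and three blocks $B_1,B_2,B_3$ of size $m$. The \emph{lines} are now $L_i=P_i\cup B_i\cup B_{i+1}$, so that $L_{i-1}\cap L_i=B_i$. A host in $P_i$ uses the base, with the rest of $L_i$ as friends and everybody else as enemies. Thus $L_i$ is his unique best coalition. A member of $B_i$ regards $P_{i+1}$ as enemies and all other players as friends, with exceptions stated below.

\begin{lemma}\label{lem:bounded}
In each of the following situations, $\D$ does not guarantee a non-empty core.
\begin{enumerate}
\item[(1)] The base is mixed.
\item[(2)] The base is enemy-oriented, and some extension lying in $\D$ has the following properties: there is an $s$ with $(X,0,0)\precsim\val s$ for all sets $X$ of roles, and there is a set $Y\succsim\emptyset$ with $(Y,0,0)\not\sim\val{|Y|}$.
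\end{enumerate}
\end{lemma}

\begin{proof}
Let all $P_i$ have size $p$, and let $n=p+2m-1$ be the number of companions in a line. We choose the preferences of each $x\in B_i$ so that, for some $s$ independent of $p$ and $m$,
\begin{enumerate}
\item[(A)] every coalition $C\ni x$ is at most as good as $\val{|C|-1+s}$;
\item[(B)] $L_{i-1}$ is at least as good as $\val{n-s}$;
\item[(C)] $x$ prefers $L_i$ to every subset of $L_{i-1}$ containing him.
\end{enumerate}
In situation (1), let $(1,k)\prec(0,0)\prec(k,1)$. Player $x$ uses the base and has one additional enemy, who lies in $P_{i-1}$. Then $s=k+1$ works.

In situation (2), $x$ uses the extension, and we may assume $s\geq|Y|$. If some $X$ has $(X,0,0)\succ\val{|X|}$, keep only the roles $X$ and place them in $P_i$. Then $L_i$ is better than $\val n$, while $L_{i-1}$ is evaluated as $\val n$ and its subsets are no better. If there is no such $X$, keep only the roles $Y$ and place them in $P_{i-1}$. Then $L_i$ is evaluated as $\val n$, and a proper subset of $L_{i-1}$ is at most as good as $\val{n-1}$. Finally, $L_{i-1}$ is worse than $\val n$ and at least as good as $\val{n-|Y|}$. So (A)--(C) hold in all cases.

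Let $m=4s+1$ and let $p$ be sufficiently large. Call $C$ \emph{large} if $|C|-1\ge n-2s$. By (A)--(C), a member of $B_i$ prefers both $L_{i-1}$ and $L_i$ to every coalition that is not large. Suppose that $\pi$ is core stable.

We claim that every large $C\in\pi$ lies in a line. In situation (2), $C$ contains a host, who tolerates nobody from outside his line. In situation (1), we may assume that $q=|C\cap P_1|\ge(|C|-3m)/3$. Suppose that $y\in C\setminus L_1$. He regards all of $P_1$ as enemies, so individual rationality requires him to have more than $q/k$ friends in $C$. At most $2m$ of them are in $L_1$. Therefore $|C\setminus L_1|>q/k-2m\ge2mk$, as $p$ is large. Each host in $C\cap P_1$ is then at most as well off as with $(q-1+2m,\,2mk)\prec(q-1,0)$. So $C\cap P_1$ blocks, and the claim follows.

A large subset of a line contains more than half of each of its two blocks. Thus large subsets of different lines intersect, and they are distinct because a block is not large. So at most one line contains a large coalition of $\pi$. By symmetry, assume that $L_2$ and $L_3$ contain none.

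Now $L_2$ blocks. The hosts in $P_2$ prefer it because $L_2\notin\pi$. The members of $B_3$ are in coalitions that are not large. Each member of $B_2$ is in a coalition that is not large or is a subset of $L_1$, and (C) covers the latter case.
\end{proof}

\begin{lemma}\label{lem:unbounded}
Suppose that the base is enemy-oriented and that some extension lying in $\D$ has a set $X$ with $(X,0,0)\succ\val j$ for all $j$. Then $\D$ does not guarantee a non-empty core.
\end{lemma}

\begin{proof}
Take $X$ inclusion-minimal and delete all other roles. There is an $s$ with $(X',0,0)\precsim\val s$ for all $X'\subsetneq X$. Let $m>2s+4+|X|$, and let $|P_3|=p$, $|P_1|=p+1$ and $|P_2|=p+2$, with $p$ sufficiently large. The members of $B_1$ and $B_2$ use the base. Those of $B_3$ use the extension, with the roles $X$ played by fixed members of $B_1$.

Put $n=|L_3|-1$, and call $C$ \emph{large} if $|C|-1\ge n-s$. A member of $B_3$ prefers $L_3$ to every coalition that does not contain $X$, and also to every coalition that is not large. He prefers $L_2$ to every coalition that is not large and does not contain $X$.

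Suppose that $\pi$ is core stable. As before, each large coalition contains a host and so lies in a line. It misses at most $s+2$ members of that line, so at most one line contains a large coalition. Recall that hosts prefer their line whenever it has not formed.
\begin{itemize}
\item If $L_2$ contains a large coalition, then $L_3$ blocks. The members of $B_1$ are in coalitions that are not large. The members of $B_3$ are in such coalitions or in subsets of $L_2$, which miss $X$.
\item If $L_1\in\pi$, then $L_2$ blocks. The members of $B_2$ gain a friend. Those of $B_3$ are in coalitions that are not large and miss $X$.
\item Otherwise $L_1$ blocks. Each of its members uses the base, regards all the others as friends, and is in a coalition smaller than $L_1$.\qedhere
\end{itemize}
\end{proof}

Now let $\D$ guarantee a non-empty core. By Lemma~\ref{lem:bounded}, it has no mixed base. Suppose that it has an enemy-oriented base, and take any preference in $\D$ with an extension lying in $\D$. By Lemma~\ref{lem:unbounded}, there is an $s$ with $(X,0,0)\precsim\val s$ for all $X$. By Lemma~\ref{lem:bounded}, every $Y\succsim\emptyset$ then satisfies $(Y,0,0)\sim\val{|Y|}$. This gives \eqref{eq:size}. Applying \eqref{eq:size} to the minor that fixes $Z$ gives (P). \qed

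\paragraph{Proof of Theorem~\ref{th:main}}
The `if' directions follow from Theorems~\ref{th:opt}(a) and~\ref{th:pess}(a). For the converses, fix a base of $\D$. Each of the three guarantees implies a non-empty core, so the base is not mixed. If it is friend-oriented, Theorem~\ref{th:opt}(b) gives the `only if' directions of (i)--(iii). If it is enemy-oriented, $\D$ is pessimistic by Theorem~\ref{th:pess}(b), which settles (i) and (ii).

It remains to note that an enemy-oriented base does not guarantee a non-empty strict core. Take three players such that $\{1,2\}$ and $\{2,3\}$ are pairs of mutual friends, while $1$ and $3$ are mutual enemies. In an individually rational partition, one of the players $1$ and $3$ is alone, and he weakly blocks together with player~$2$. \qed

\section{Existence of Stability for Specific Classes of Games}\label{sec:app}

\paragraph{Maximal domains}

\begin{corollary}\label{cor:max}
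Exactly two maximal rich domains guarantee a non-empty core. One is the class of all optimistic preferences, and the other is the union of all rich pessimistic domains. The same holds for SIS, with `strictly optimistic' in place of `optimistic'. The strictly optimistic preferences form the unique maximal rich domain that guarantees a non-empty strict core.
\end{corollary}

\begin{proof}
Extend an optimistic preference on $A$ lexicographically: more friends first, then a better subset of $A$, then fewer enemies. In an induced preference, $X\supseteq Z$ is better than $Z$ exactly when it has more friends, or equally many and a better part in $A$. So (O1) is preserved. Clearly (O3) is preserved as well. In (O2), we are done if $X\cup Y$ has more friends than $Y$. Otherwise $X\succsim Y$ forces $X$ and $Y$ to contain the same friends, and (O2) applies to their parts in $A$. Hence the optimistic and the strictly optimistic preferences form rich domains.

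A union of rich domains is rich. Aversion to enemies is a rich pessimistic domain that is not optimistic, and appreciation of friends is strictly optimistic but not pessimistic. The claims now follow from Theorem~\ref{th:main}.
\end{proof}

In particular, the two attitudes cannot be mixed freely: there is a game with an empty core in which every player has either appreciation of friends or aversion to enemies.

\paragraph{Additively separable hedonic games}
Here a player assigns a value to each other player and compares coalitions by total value.

\begin{corollary}\label{cor:add}
A rich domain of additively separable preferences guarantees a non-empty core if and only if one of the following holds.
\begin{enumerate}
\item[(a)] In each preference, every positive value outweighs all negative values together.
\item[(b)] In each preference, no value is zero, all positive values are equal, and every negative value outweighs all positive values together.
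\end{enumerate}
It guarantees an SIS partition if and only if it satisfies (a) with no zero values or satisfies (b). It guarantees a non-empty strict core if and only if it satisfies (a) with no zero values.
\end{corollary}

\begin{proof}
For additive preferences, (O2) always holds and (O1) is equivalent to (a). Given (a), axiom (O3) says that no value is zero. Condition (b) implies (P). Conversely, a rich pessimistic domain has an enemy-oriented base, because $(f+1,0)\succ(f,1)\succsim(0,0)$ would violate (P). So it satisfies \eqref{eq:size}. Applied to $\emptyset$ and to singletons, \eqref{eq:size} excludes zero values and makes the positive values equal. If some $Y\succsim\emptyset$ contained a player of negative value, removing him would give a smaller and better set, contrary to \eqref{eq:size}. This proves (b), and Theorem~\ref{th:main} does the rest.
\end{proof}

Corollary~\ref{cor:add} explains several results that were obtained by separate constructions. Neutral players destroy the core under aversion to enemies, whereas under appreciation of friends they preserve the core and destroy the strict core~\cite{OBISY17}. Under appreciation of friends, a slightly positive value for unknown players destroys the core~\cite{BOSY19}.

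\paragraph{A domain that is not rich}
Richness cannot be dropped from Theorem~\ref{th:main}, even for domains that allow every division of the other players into friends and enemies.

\begin{example}\label{ex:hesitant}
Call a player \emph{hesitant} if he orders the pairs $(f,e)$ in the friend-oriented way, except that the pairs $(1,e)$ with $e\ge1$ are moved, in their order, to just below $(0,0)$. Fixing any companion makes him friend-oriented. So the friend-oriented and the hesitant preferences together form a domain. It is neither optimistic nor pessimistic, yet it guarantees a non-empty core.

To see this, build a partition greedily. Among the remaining players, let $W$ be the largest set in which every friend-oriented member has a friend and every hesitant member has two. A coalition that all its members prefer to being alone is a subset of $W$ or a pair of mutual friends.

Suppose first that some pair of mutual friends has no member who lies in $W$ and has two friends there. Form this pair. No coalition of either kind is better for one of its members.

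If there is no such pair and $W\neq\emptyset$, form a sink component $K$ of the friendship graph on $W$. A subset of $W$ that meets $K$ either contains $K$ or deprives some member of $K$ of a friend, so it does not block. A pair of mutual friends that meets $K$ and leaves $W$ does not block either, because its member in $K$ has two friends in $K$.

If there is no such pair and $W=\emptyset$, leave the remaining players alone. The resulting partition is individually rational and has no blocking coalition.
\end{example}

\section{Conclusions}\label{sec:conc}

Among rich domains, the generalizations of top and bottom responsiveness given here are necessary as well as sufficient for a non-empty core. The same axioms determine the rich domains that guarantee SIS partitions and a non-empty strict core. The base decides which alternative applies: a friend-oriented base forces optimism on the entire domain, an enemy-oriented base forces pessimism, and a mixed base admits a game with an empty core.

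Three questions remain. The first is to classify the rich domains that guarantee individual stability. The second is whether the results of~\cite{AB12} on strong Nash stability under mutuality have a converse; our constructions do not respect mutuality. The third is to classify domains in which the trade-off between friends and enemies may depend on how many of them are present. Example~\ref{ex:hesitant} shows that further domains guaranteeing a non-empty core appear there.

\end{document}
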